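# Quasi-Newton sSQP under an error bound and a semidefiniteness condition: arbitrary initial matrices, and global convergence for monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Stabilized sequential quadratic programming with Bregman secant updates is known to converge superlinearly without constraint qualifications, if the second-order sufficient condition holds and both the initial point and the initial matrix are accurate. We weaken these requirements by making the bound on the step length an adaptive constraint of the subproblem. We keep the assumptions that the Jacobian being approximated is locally Lipschitz and lies in the interior of the domain of the Bregman kernel. Second-order sufficiency is replaced by two of its consequences, a local error bound and a semidefiniteness condition, which allow nonisolated primal and dual solutions. For every initial matrix in the interior of that domain, the method then converges Q-superlinearly from all sufficiently close points. For monotone problems with a Karush–Kuhn–Tucker point it converges from every starting point, and does so Q-superlinearly if the error bound holds at the limit. For locally strongly convex kernels, both superlinear results come with the rate $(C/k)^{k/2}$.

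**Keywords** Stabilized sequential quadratic programming · Quasi-Newton methods · Nonisolated solutions · Error bound · Global and superlinear convergence

**Mathematics Subject Classification** 65K15 · 90C30 · 90C53 · 90C55

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ be mappings for which $F'$ and $g''$ exist and are locally Lipschitz. Let $D=\{x\mid g(x)\le0\}$, with tangent cone $\mathcal T_D(x)$. We are interested in the variational problem

$$\text{find } x\in D \text{ such that } \langle F(x),u\rangle\ge0\quad\forall u\in\mathcal T_D(x).\tag{1}$$

For $F=f'$ this is the stationarity condition for minimizing $f$ on $D$. No constraint qualification will be used, so an equality constraint may be entered as two inequalities. Put

$$w=(x,\mu),\quad \Psi(w)=F(x)+g'(x)^\top\mu,\quad G(w)=(\Psi(w),-g(x)),\quad K=\mathbb R^n\times\mathbb R^m_+ .$$

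The Karush–Kuhn–Tucker (KKT) system of (1) is

$$0\in G(w)+\mathcal N_K(w),\tag{2}$$

where $\mathcal N_K$ is the normal cone. We denote its solution set by $\Sigma$ and write $H(w)=\Psi'_x(w)$.

Wright [22] proposed stabilized sequential quadratic programming (sSQP) for problems with degenerate constraints. After the work of Hager [11] and Fischer [8], Fernández and Solodov [7] proved local superlinear convergence under the second-order sufficient condition alone. Noncriticality of the multiplier is enough for equality constraints [15], and for polyhedral composite problems under a relative interior condition [13]. A globalized version is studied in [10], and primal rates in [23]. These superlinear results use second derivatives.

The work closest to ours is that of Fernández [6], who carried the quasi-Newton theory of Bonnans [2] over to sSQP. There $H(w^k)$ is replaced by a matrix $M_k$, updated by a projection in the Bregman distance of a kernel $\varphi$. The main result, [6, Theorem 2], gives superlinear convergence if the second-order sufficient condition holds at some $\bar w\in\Sigma$, $H(\bar w)\in\operatorname{int}\operatorname{dom}\varphi$, $w^0$ is close to $\bar w$, and $M_0$ is close to $H(\bar w)$. Thus the primal solution must be isolated, and the initialization requires second-order information.

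We improve that theorem in three ways. We use a safeguarded method which, under the hypotheses of [6], admits the original iteration as a particular run (Remark 1).

- **Hypotheses.** Theorem 2 replaces second-order sufficiency by a local error bound and a semidefiniteness condition. Any $M_0\in\operatorname{int}\operatorname{dom}\varphi$ is allowed, with a neighborhood for $w^0$ that depends on $M_0$. The assumption $H(\bar w)\in\operatorname{int}\operatorname{dom}\varphi$ is kept.
- **Rate.** In the same setting, for locally strongly convex kernels, the distance to $\Sigma$ is $O((C/k)^{k/2})$. For the Broyden and Powell symmetric Broyden (PSB) updates we give $C$ explicitly.
- **Starting point.** Suppose that the problem is monotone, $\Sigma\ne\emptyset$, and $H$ maps $K$ into $\operatorname{int}\operatorname{dom}\varphi$. Theorem 3 gives convergence from every $w^0\in K$, and the same rates whenever the error bound holds at the limit.

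For monotone problems, superlinear convergence under an error bound is known for Newton-type methods built on the Jacobian [8, 24]; see [17] for recent results. Rates of the form $(C/k)^{k/2}$ for classical secant methods are due to Rodomanov and Nesterov [19], in unconstrained strongly convex minimization. Jiang and Mokhtari [16] obtain global superlinear quasi-Newton rates for strongly monotone equations. Themelis and Patrinos [21] globalize Broyden steps for nonexpansive fixed-point problems, and prove superlinear convergence under assumptions that include differentiability of the residual at the limit. System (2) is not strongly monotone when $m\ge1$, and its residual map is in general nondifferentiable without strict complementarity. We know of no published result that gives Theorem 2 or 3 for a secant method.

Our argument rests on a dichotomy for subproblems with a bounded step. Either the residual at the trial point is bounded by the secant error along the step just computed, up to higher-order terms, or it defines a hyperplane separating the iterate from a nearest solution. Under the error bound, the second case can occur only when the radius is too small. The matrix therefore never has to be accurate in the unknown direction of the solution set.

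Several ingredients are borrowed. The Bregman updates, and their comparison with averaged Jacobians, come from [6]. Hyperplane steps for Newton-type methods are due to Solodov and Svaiter [20], and are combined with a residual test in [21]. Radii tied to the residual are used under an error bound in [5]. Counting poor iterations with a matrix potential goes back to Byrd and Nocedal [3].

Section 2 states the assumptions and the method, and Sect. 3 studies the subproblems. Local convergence is proved in Sect. 4 and global convergence in Sect. 5. Examples and closing comments are in Sects. 6 and 7.

As for notation, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The Euclidean projection onto $K$ is $\Pi_K$, and $d(w)=\operatorname{dist}(w,\Sigma)$. A matrix $M$, symmetric or not, is positive semidefinite if $\langle Mu,u\rangle\ge0$ for all $u$. The problem is *monotone* if $H(w)$ is positive semidefinite for all $w\in K$, as happens when $F$ is monotone and each $g_i$ is convex.

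## 2 Quasi-Newton strategy

The natural residual of (2) is the locally Lipschitz function

$$\sigma(w)=\|w-\Pi_K(w-G(w))\|=\|(\Psi(w),\min\{-g(x),\mu\})\|.\tag{3}$$

If $v\in G(z)+\mathcal N_K(z)$, then $z=\Pi_K(z-G(z)+v)$, and hence

$$\sigma(z)\le\|v\|.\tag{4}$$

We say that the *error bound* holds at $\bar w=(\bar x,\bar\mu)\in\Sigma$ if there is $\kappa>0$ such that

$$d(w)\le\kappa\,\sigma(w)\quad\text{for all } w\in K \text{ near }\bar w.\tag{5}$$

By [8, Theorem 2], this follows from the calmness condition used in [6].

Let $\mathcal I(x)=\{i\mid g_i(x)=0\}$ and $\mathcal I_+=\{i\mid\bar\mu_i>0\}$, and define

$$\chi(x,u)=\Big(\sum_{i\in\mathcal I_+}\langle g_i'(x),u\rangle^2+\sum_{i\in\mathcal I(x)\setminus\mathcal I_+}\max\{0,\langle g_i'(x),u\rangle\}^2\Big)^{1/2}.$$

The critical cone at $\bar x$ is $\{u\mid\chi(\bar x,u)=0\}$. The second-order sufficient condition (SOC) assumed in [6] is

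$$\langle H(\bar w)u,u\rangle>0\quad\text{whenever } u\ne0 \text{ and } \chi(\bar x,u)=0.\tag{6}$$

We use instead the following *semidefiniteness condition*: there is $r\ge0$ such that

$$\langle H(\hat w)u,u\rangle\ge-r\|u\|\,\chi(\hat x,u)\quad\text{for all }u\in\mathbb R^n\text{ and all }\hat w=(\hat x,\hat\mu)\in\Sigma\text{ near }\bar w.\tag{7}$$

Proposition 1 shows that (6) implies (5) and (7). Example 2 shows that the converse is false.

For a weight $\beta\in(0,1]$, let $W=\operatorname{diag}(I,\beta^2I)$, and define on $\mathbb R^n\times\mathbb R^m$ the mutually dual norms

$$|p|=\langle Wp,p\rangle^{1/2},\qquad |p|_*=\langle W^{-1}p,p\rangle^{1/2}.$$

They satisfy $\beta\|p\|\le|p|\le\|p\|\le|p|_*$ and $|Wp|_*=|p|$.

**Algorithm 1** Choose $w^0\in K$, a matrix $M_0$, and constants $c_0\ge1$, $\Lambda>0$, $\beta\in(0,1]$. Set $\sigma_0=\sigma(w^0)$. For $k=0,1,\dots$, proceed as follows.

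1. Stop if $\sigma_k=0$. Otherwise set
$$\Delta_k=c_k\sigma_k,\qquad B_k=\frac{M_k}{\max\{1,\sqrt{\sigma_k}\|M_k\|/\Lambda\}},\qquad J_k=\begin{bmatrix}B_k&g'(x^k)^\top\\-g'(x^k)&\sigma_kI\end{bmatrix}.$$

2. Find any $z^k=(x^k+s^k,\nu^k)\in K$ and $\lambda_k\ge0$ such that
$$\begin{gathered}0\in G(w^k)+(J_k+\lambda_kW)(z^k-w^k)+\mathcal N_K(z^k),\\ |z^k-w^k|\le\Delta_k,\qquad\lambda_k(\Delta_k-|z^k-w^k|)=0.\end{gathered}\tag{8}$$

3. Compute
$$e^k=G(z^k)-G(w^k)-J_k(z^k-w^k),\qquad v^k=e^k-\lambda_kW(z^k-w^k).\tag{9}$$
Call the iteration a *cut* if
$$|v^k|_*>4|e^k|_*+\sigma_k\min\{1/4,\sqrt{\sigma_k}\}.\tag{10}$$

4. If $\sigma(z^k)\le\sigma_k/2$, take a *full step*: $w^{k+1}=z^k$ and $\sigma_{k+1}=\sigma(z^k)$. Otherwise set $\sigma_{k+1}=\sigma_k$ and take
   - a *projection step* $w^{k+1}=\Pi_K\big(w^k-\tfrac14\Delta_kv^k/\|v^k\|\big)$ if the iteration is a cut;
   - a *null step* $w^{k+1}=w^k$ if it is not.

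5. After a cut, set $c_{k+1}=\min\{2c_k,\,c_0\sqrt{\sigma_0/\sigma_k}\}$. After a null step, set $c_{k+1}=c_k/2$. Otherwise set $c_{k+1}=c_k$.

6. Obtain $M_{k+1}$ from the secant update (19) of Sect. 4.1.

A full step may also be a cut. The algorithm stops only at a point of $\Sigma$, so statements about limits and rates refer to infinite runs.

The inclusion in (8) is the ordinary sSQP subproblem with matrix $B_k+\lambda_kI$ and stabilization parameter $\sigma_k+\beta^2\lambda_k$:

$$\begin{aligned}0&=F(x^k)+(B_k+\lambda_kI)s^k+g'(x^k)^\top\nu^k,\\0&\le\nu^k\perp g(x^k)+g'(x^k)s^k-(\sigma_k+\beta^2\lambda_k)(\nu^k-\mu^k)\le0.\end{aligned}$$

In [6] one has $\lambda_k=0$, and the bound on the step selects among the solutions of this system. Here the bound is a constraint, with multiplier $\lambda_k$.

Two facts follow directly from the definitions. By (8) and (9),

$$v^k\in G(z^k)+\mathcal N_K(z^k).\tag{11}$$

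Since $\{\sigma_k\}$ is nonincreasing, induction gives $c_k\le c_0\sqrt{\sigma_0/\sigma_k}$. Thus $c_k$ decreases only at null steps, and

$$\|w^{k+1}-w^k\|\le\Delta_k/\beta,\qquad\Delta_k\le c_0\sqrt{\sigma_0\sigma_k}.\tag{12}$$

## 3 Solvability of subproblems

We first relate (7) to more familiar assumptions.

**Proposition 1** *Condition (7) holds at $\bar w\in\Sigma$ in each of the following cases.*

(i) *SOC (6) holds. In this case (5) holds too.*

(ii) *The problem is monotone.*

(iii) *$\mathcal I(\bar x)=\mathcal I_+$, the matrix $g'_{\mathcal I_+}(x)$ has constant rank near $\bar x$, and $H(\hat w)$ is positive semidefinite on $\ker g'_{\mathcal I_+}(\hat x)$ for all $\hat w\in\Sigma$ near $\bar w$.*

*Proof* In case (ii) take $r=0$.

It is known that (6) implies (5), and that under (6) every $\hat w\in\Sigma$ near $\bar w$ has $\hat x=\bar x$; see [7, 8, 12] and the summary in [6, Sect. 2]. Moreover, (6) persists under small changes of the matrix.

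Let $T=\{u\mid\chi(\hat x,u)=0\}$. In both (i) and (iii), for $\hat w\in\Sigma$ near $\bar w$, the quadratic form of $H(\hat w)$ is nonnegative on $T$. Also $\operatorname{dist}(u,T)\le h\chi(\hat x,u)$ with $h$ independent of $\hat w$. This follows from Hoffman's bound [14] in case (i), and from the constant rank in case (iii). The projection $\tilde u$ of $u$ onto $T$ satisfies $\|\tilde u\|\le\|u\|$, so

$$\langle H(\hat w)u,u\rangle\ge\langle H(\hat w)\tilde u,\tilde u\rangle-2\|H(\hat w)\|\|u\|\|u-\tilde u\|\ge-2h\|H(\hat w)\|\|u\|\chi(\hat x,u).\qquad\square$$

Condition (7) enters the analysis only through the next inequality.

**Proposition 2** *Let $\hat w\in\Sigma$, $z=(\hat x+u,\nu)\in K$ and $v=(v_x,v_\mu)\in G(z)+\mathcal N_K(z)$. If the problem is monotone, then*

$$\langle v,z-\hat w\rangle\ge0.\tag{13}$$

*If (7) holds, there is $L_1>0$ such that, for all such $z$ and $\hat w$ near $\bar w$,*

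$$\langle v,z-\hat w\rangle\ge-r\|u\|\|v_\mu\|-L_1\|u\|^2\|z-\hat w\|.\tag{14}$$

*Proof* We have $v-G(z)\in\mathcal N_K(z)$ and $-G(\hat w)\in\mathcal N_K(\hat w)$. The normal cone is a monotone mapping, and the off-diagonal blocks of $G'$ cancel in its quadratic form. Therefore

$$\langle v,z-\hat w\rangle\ge\langle G(z)-G(\hat w),z-\hat w\rangle=\int_0^1\langle H(\hat w+t(z-\hat w))u,u\rangle\,dt.$$

This gives (13). Near $\bar w$, the integral equals $\langle H(\hat w)u,u\rangle+O(\|u\|^2\|z-\hat w\|)$.

Let $\xi=v_\mu+g(\hat x+u)$, so that $\xi\le0$ and $\langle\xi,\nu\rangle=0$. For $i\in\mathcal I_+$, both $\nu_i$ and $\hat\mu_i$ are positive. Hence $\xi_i=0$ and $i\in\mathcal I(\hat x)$. For every $i\in\mathcal I(\hat x)$,

$$\langle g_i'(\hat x),u\rangle=\xi_i-(v_\mu)_i+O(\|u\|^2).$$

It follows that $\chi(\hat x,u)\le\|v_\mu\|+O(\|u\|^2)$, and (7) yields (14). $\square$

The main result of this section needs no assumption on the iterate or on the matrix.

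**Theorem 1** *System (8) has a solution for every $w^k\in K$, every $J_k$ and every $\Delta_k>0$. If a solution satisfies (10), then*

$$\langle v^k,w^k-z^k\rangle\ge\tfrac12\Delta_k|v^k|_*.\tag{15}$$

*Proof* The set $\{z\in K\mid|z-w^k|\le\Delta_k\}$ is nonempty, convex and compact. The variational inequality on this set with the continuous map $z\mapsto G(w^k)+J_k(z-w^k)$ therefore has a solution [4, Corollary 2.2.5]. The interior of the ellipsoid meets the interior of $K$, so the normal cone of the intersection is the sum of the two normal cones. This gives (8).

If (10) holds, then $v^k\ne e^k$. Hence $\lambda_k>0$ and $|z^k-w^k|=\Delta_k$. By (9), $\lambda_k\Delta_k\ge|v^k|_*-|e^k|_*$, and consequently

$$\langle v^k,w^k-z^k\rangle\ge\lambda_k\Delta_k^2-\Delta_k|e^k|_*\ge\Delta_k(|v^k|_*-2|e^k|_*)\ge\tfrac12\Delta_k|v^k|_*.\qquad\square$$

## 4 Convergence of the primal-dual sequence

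Write $d_k=d(w^k)$. We call a cut *valid* if, for some point $\hat w\in\Sigma$ nearest to $w^k$,

$$\langle v^k,w^k-\hat w\rangle\ge\tfrac14\Delta_k|v^k|_*.\tag{16}$$

Since $\|v^k\|\le|v^k|_*$ and $\Pi_K$ is nonexpansive, any $\hat w\in\Sigma$ satisfying (16) also satisfies

$$\Delta_k\le4\|w^k-\hat w\|\quad\text{and, for a projection step,}\quad\|w^{k+1}-\hat w\|^2\le\|w^k-\hat w\|^2-\tfrac1{16}\Delta_k^2.\tag{17}$$

A *phase* is a maximal block of consecutive iterations with the same value of $\sigma_k$. Only its last iteration can be a full step. At its first iteration $\sigma_k=\sigma(w^k)$. If the phases are numbered $j=0,1,\dots$, then $\sigma_k\le2^{-j}\sigma_0$ in phase $j$.

**Lemma 1** *Let $p\le q$ belong to the same phase. Suppose that $d_p\le\kappa\sigma_p$ and that all cuts among the iterations $p,\dots,q$ are valid. Then $d_k\le\kappa\sigma_k$ for $p\le k\le q$, and*

$$\sum_{\substack{p\le k\le q\\k\text{ a cut}}}c_k^2\le16\kappa^2,\qquad\sum_{k=p}^q\Delta_k\le2\Delta_p+\frac{48\kappa^2\sigma_p}{\min_{p\le k\le q}c_k}.\tag{18}$$

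*Proof* An iteration $k$ with $p\le k<q$ is a null step or a projection step. In the first case $d_{k+1}=d_k$. In the second, $d_{k+1}^2\le d_k^2-\Delta_k^2/16$ by (17). If $q$ is a cut, then $\Delta_q^2/16\le d_q^2$. This proves the bound on $d_k$ and, by summation, the first inequality in (18).

Let $S$ be the sum of $\Delta_p,\dots,\Delta_q$, and let $S'$ be its part over the cuts. Within a phase the radius is halved after a null step and at most doubled after a cut. Hence $S\le\Delta_p+\frac12S+\frac32S'$. The first inequality in (18) gives $S'\le16\kappa^2\sigma_p/\min c_k$, and the second follows. $\square$

### 4.1 Updating the matrices

Let $\mathcal X$ be a subspace of $\mathbb R^{n\times n}$. Let $\mathcal C\subset\mathcal X$ be a closed convex set containing $H(w)$ for all $w\in K$. The choice $\mathcal C=\mathcal X$ is the one in [6].

Throughout, $\varphi$ is a Legendre function on $\mathcal X$ whose conjugate $\varphi^*$ has an open domain. This class contains all the Bregman/Legendre functions of [1] used in [6]. Put $\mathcal O=\operatorname{int}\operatorname{dom}\varphi$ and

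$$D_\varphi(N,M)=\varphi(N)-\varphi(M)-\langle\varphi'(M),N-M\rangle,\qquad M\in\mathcal O.$$

We call $\varphi$ *locally strongly convex* if it is strongly convex on each compact convex subset of $\mathcal O$.

Let $y^k=\Psi(x^k+s^k,\nu^k)-\Psi(x^k,\nu^k)$ and $\mathcal L_k=\{M\in\mathcal X\mid Ms^k=y^k\}$. Starting from $M_0\in\mathcal O$, we set at every iteration

$$M_k^+=\operatorname*{argmin}_{M\in\mathcal L_k}D_\varphi(M,M_k),\qquad M_{k+1}=\operatorname*{argmin}_{M\in\mathcal C}D_\varphi(M,M_k^+),\tag{19}$$

and we write $\varepsilon_k=\|M_k^+-M_k\|$.

Two standard facts will be needed. First, $\varphi'$ is a homeomorphism of $\mathcal O$ onto $\operatorname{int}\operatorname{dom}\varphi^*$ [18, Theorem 26.5]. Second, let $\mathcal A$ be a closed convex set that meets $\mathcal O$, and let $M\in\mathcal O$. Then $D_\varphi(\cdot,M)$ has a unique minimizer $P$ on $\mathcal A$, this minimizer lies in $\mathcal O$, and [1, Sect. 3]

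$$D_\varphi(N,P)+D_\varphi(P,M)\le D_\varphi(N,M)\quad\forall N\in\mathcal A\cap\mathcal O.\tag{20}$$

*Example 1* The kernel $\varphi=\frac12\|\cdot\|^2$ has $\mathcal O=\mathcal X$. It makes $M_k^+$ the Broyden update when $\mathcal X=\mathbb R^{n\times n}$, and the PSB update when $\mathcal X$ is the space of symmetric matrices.

On the latter space, the kernel $-\log\det(M+\tau I)$ with $\tau\ge0$ makes $M_k^++\tau I$ the BFGS update of $M_k+\tau I$ for the pair $(s^k,y^k+\tau s^k)$; see [9]. For $\tau>0$, the set $\mathcal O$ contains all symmetric positive semidefinite matrices.

These kernels are locally strongly convex. For a monotone problem one may take $\mathcal C$ to be the positive semidefinite matrices in $\mathcal X$. The second projection in (19) then replaces the negative eigenvalues of the symmetric part by zero, so that $J_{k+1}$ is positive semidefinite.

As in [6], we compare $M_k$ with the averaged Jacobian

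$$N_k=\int_0^1H(x^k+ts^k,\nu^k)\,dt\in\mathcal L_k\cap\mathcal C.$$

The following bounded deterioration property does not require $M_0$ to be accurate.

**Lemma 2** *Let $\bar H\in\mathcal O$. There are a closed ball $U\subset\mathcal O$ centered at $\bar H$ and a constant $\ell>0$ with the following properties.*

(i) *For every $R>0$, the set $\Omega_R=\{M\in\mathcal O\mid D_\varphi(N,M)\le R\text{ for some }N\in U\}$ is compact.*

(ii) *Suppose that $N_0,\dots,N_k\in U$, and put $V_k=\|N_0-\bar H\|+\sum_{j=1}^k\|N_j-N_{j-1}\|$. Then the updates up to $M_{k+1}$ are well defined. For $M=M_k^+$ and for $M=M_{k+1}$,*

$$1+D_\varphi(N_k,M)+\sum_{j=0}^kD_\varphi(M_j^+,M_j)\le\exp(\ell V_k)\,\big(1+D_\varphi(\bar H,M_0)\big).\tag{21}$$

(iii) *Suppose that, for all $k$, $N_k\in U$ and the right-hand side of (21) is at most $R$. Then $\{M_k\}\subset\Omega_R$ and $\varepsilon_k\to0$. If $\varphi$ is locally strongly convex, $\sum_k\varepsilon_k^2$ is bounded by a constant depending only on $\varphi$, $U$ and $R$.*

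*Proof* Choose $\delta>0$ so that the closed ball of radius $2\delta$ about $\bar H$ lies in $\mathcal O$. Let $\ell_0$ be a Lipschitz constant of $\varphi$ on that ball, and let $U$ be the concentric ball of radius $\delta$.

Take $N\in U$, $M\in\mathcal O$, and a unit matrix $Z\in\mathcal X$ with $\langle\varphi'(M),Z\rangle=\|\varphi'(M)\|$. From $D_\varphi(N+\delta Z,M)\ge0$ we get

$$\|\varphi'(M)\|\le\ell_0+D_\varphi(N,M)/\delta.\tag{22}$$

For $N'\in U$ we have $D_\varphi(N',M)-D_\varphi(N,M)\le(\ell_0+\|\varphi'(M)\|)\|N'-N\|$. With $\ell=2\ell_0+1/\delta$, this gives

$$1+D_\varphi(N',M)\le(1+\ell\|N'-N\|)\,(1+D_\varphi(N,M)).\tag{23}$$

(i) Let $X_j\in\mathcal O$ and $P_j\in U$ satisfy $D_\varphi(P_j,X_j)\le R$, and put $Y_j=\varphi'(X_j)$. By (22) we may pass to a subsequence along which $P_j\to P\in U$ and $Y_j\to Y$. We have

$$D_\varphi(P_j,X_j)=\varphi(P_j)+\varphi^*(Y_j)-\langle P_j,Y_j\rangle.$$

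Lower semicontinuity therefore puts $Y$ in the open set $\operatorname{dom}\varphi^*$. Hence $X_j\to X=(\varphi')^{-1}(Y)\in\mathcal O$, and $D_\varphi(P,X)\le R$ by continuity.

(ii) Since $N_j\in\mathcal L_j\cap\mathcal C\cap\mathcal O$, both projections in (19) exist. By (20),

$$D_\varphi(N_j,M_{j+1})\le D_\varphi(N_j,M_j^+)\le D_\varphi(N_j,M_j)-D_\varphi(M_j^+,M_j).$$

Put $N_{-1}=\bar H$ and $A_j=1+D_\varphi(N_{j-1},M_j)+\sum_{i<j}D_\varphi(M_i^+,M_i)$. By (23), the left-hand side of (21) at index $j$ is at most $(1+\ell\|N_j-N_{j-1}\|)A_j$ for both choices of $M$. In particular this bounds $A_{j+1}$, and induction gives (21).

(iii) By (21), all $M_k$ and $M_k^+$ lie in $\Omega_R$, and $\sum_kD_\varphi(M_k^+,M_k)\le R$. On the compact set $\Omega_R\times\Omega_R$, the function $D_\varphi$ is continuous and vanishes only on the diagonal. Hence $\varepsilon_k\to0$. Strong convexity on the convex hull of $\Omega_R$ gives $D_\varphi(M_k^+,M_k)\ge\gamma\varepsilon_k^2$ for some $\gamma>0$, which proves the last claim. $\square$

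### 4.2 Convergence result

We begin with some estimates for a single iteration. Let $\mathcal S\subset K$ be convex and compact, and let $L$ satisfy

$$\|H(w)\|\le L,\quad\|H(w)-H(w')\|\le L\|w-w'\|,\quad\|g'(x)-g'(x')\|\le L\|x-x'\|\tag{24}$$

for all $w,w'\in\mathcal S$. We say that iteration $k$ *takes place in* $\mathcal S$ if $\mathcal S$ contains every point of $K$ within Euclidean distance $\Delta_k/\beta$ of $w^k$.

In that case $\|N_k-H(w^k)\|\le L\Delta_k/\beta$. If iterations $0,\dots,k$ take place in $\mathcal S$, then (12) gives

$$\|N_0-H(w^0)\|+\sum_{j=1}^k\|N_j-N_{j-1}\|\le\frac{3L}\beta\sum_{j=0}^k\Delta_j.\tag{25}$$

The two blocks of $e^k$ are

$$(N_k-B_k)s^k\qquad\text{and}\qquad g(x^k)+g'(x^k)s^k-g(x^k+s^k)-\sigma_k(\nu^k-\mu^k).$$

Since $\|s^k\|\le\Delta_k$ and $\|\nu^k-\mu^k\|\le\Delta_k/\beta$, an iteration that takes place in $\mathcal S$ satisfies

$$|e^k|_*\le\|(N_k-B_k)s^k\|+\Big(\frac{L\Delta_k}\beta+\frac{\sigma_k}{\beta^2}\Big)\Delta_k.\tag{26}$$

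At a null step, (4), (11) and the failure of (10) give $\sigma_k/2<4|e^k|_*+\sigma_k/4$. By (26), at a null step in $\mathcal S$ we therefore have

$$c_k\Big(L+\|B_k\|+\frac{L\Delta_k}\beta+\frac{\sigma_k}{\beta^2}\Big)>\frac1{16}.\tag{27}$$

The next result provides the rate in both the local and the global theorem.

**Proposition 3** *Consider an infinite run whose iterations all take place in $\mathcal S$. Suppose that all cuts are valid, that $d_k\le\kappa\sigma_k$ and $\|M_k\|\le\Gamma$ for all $k$, and that $\sigma_k\to0$ and $\varepsilon_k\to0$. Then all but finitely many iterations are full steps, $\{w^k\}$ converges Q-superlinearly to a point of $\Sigma$, and $\{d_k\}$ converges Q-superlinearly to zero.*

*Furthermore, put*

$$\bar c=\max\{c_0,8\kappa\},\qquad a=1+4\bar c\Big(\frac{\Gamma^2}\Lambda+(L\bar c+1)\frac{\sqrt{\sigma_0}}{\beta^2}\Big),$$

*and let $n_0$ be the number of indices $k$ with $a\sqrt{\sigma_k}>1/4$. If $E=\sum_k\varepsilon_k^2$ is finite, then*

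$$d_k\le\kappa\sigma_k\le\kappa\sigma_0\,(C/k)^{k/2}\quad\text{for all }k\ge1,\tag{28}$$

*where $C=3n_0+\bar c^{\,2}(4+544E)$.*

*Proof* The factor $c_k$ increases only after a cut, and at a cut $c_k\le4\kappa$ by (17). Hence $c_k\le\bar c$ for all $k$.

We have $N_ks^k=M_k^+s^k$. Also, $B_k\ne M_k$ only if $\sqrt{\sigma_k}\|M_k\|>\Lambda$, so $\|M_k-B_k\|\le\Gamma^2\sqrt{\sigma_k}/\Lambda$ in every case. If iteration $k$ is not a cut, (4), (11) and (26) thus give

$$\sigma(z^k)\le4|e^k|_*+\sigma_k^{3/2}\le(4\bar c\,\varepsilon_k+a\sqrt{\sigma_k})\,\sigma_k.\tag{29}$$

We now count the exceptional iterations. By (29), a null step with $a\sqrt{\sigma_k}\le1/4$ has $\varepsilon_k>1/(16\bar c)$. The number $n_1$ of null steps is therefore finite, and

$$n_1\le n_0+256\,\bar c^{\,2}E.$$

Since $c_0\ge1$ and $c_k\le\bar c$, at most $n_1+\log_2\bar c$ cuts double $c_k$. A cut in phase $j$ that does not double $c_k$ has $2c_k>c_0\sqrt{\sigma_0/\sigma_k}\ge2^{j/2}$. By (18), phase $j$ contains at most $64\kappa^22^{-j}$ such cuts. Thus the total number $n_2$ of cuts is finite, and

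$$n_2\le n_1+\log_2\bar c+128\kappa^2.$$

For large $k$, every iteration is consequently a full step satisfying (29). So $\sigma_k=\sigma(w^k)$ and $q_k:=\sigma_{k+1}/\sigma_k\to0$. By (12), $\{w^k\}$ converges to some $w^*\in\Sigma$, and $d_k\le\|w^k-w^*\|\le2\bar c\,\sigma_k/\beta$ for large $k$. The Lipschitz continuity of $\sigma$ gives $\sigma_k=O(d_k)$. The quantities $\sigma_k$, $d_k$ and $\|w^k-w^*\|$ are therefore eventually within constant factors of each other, and all three converge Q-superlinearly.

It remains to bound $\sum_kq_k^2$. Use $q_k\le1$ for the null steps, the cuts, and the $n_0$ indices with $a\sqrt{\sigma_k}>1/4$. At every other index, (29) gives $q_k^2\le32\bar c^{\,2}\varepsilon_k^2+2a^2\sigma_k$. Along these other indices, $a^2\sigma_k$ is at most $1/16$ and is at least halved each time. Using $128\kappa^2\le2\bar c^{\,2}$, we obtain

$$\sum_kq_k^2\le n_0+n_1+n_2+32\bar c^{\,2}E+\tfrac14\le C.$$

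The arithmetic–geometric mean inequality, applied to $q_0^2,\dots,q_{k-1}^2$, gives (28). $\square$

We can now state the main local result. Its choice of $\beta$ uses no constant of the problem.

**Theorem 2** *Suppose that the error bound (5) and the semidefiniteness condition (7) hold at $\bar w\in\Sigma$, and that $\bar H=H(\bar w)\in\mathcal O$. Fix any $c_0\ge1$, any $\Lambda>0$ and any nonempty compact set $\mathcal M\subset\mathcal O$. There is $\eta>0$ such that, if*

$$w^0\in K\setminus\Sigma,\qquad\|w^0-\bar w\|\le\eta,\qquad M_0\in\mathcal M,\qquad\beta=\min\{1,\sigma_0^{1/4}\},$$

*then Algorithm 1 is well defined, and every infinite run has the following properties.*

(i) *All but finitely many iterations are full steps, $\{w^k\}$ converges Q-superlinearly to a point of $\Sigma$, and $\{d_k\}$ converges Q-superlinearly to zero.*

(ii) *If $\varphi$ is locally strongly convex, (28) holds with a constant $C$ independent of the run.*

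(iii) *If $\varphi=\frac12\|\cdot\|^2$, one can take $C=544\max\{c_0,8\kappa\}^2\,(1+\|M_0-\bar H\|^2)$.*

*Proof* Choose $\rho>0$ so that (5) and (14) hold within distance $\rho$ of $\bar w$. Let $\mathcal S=\{w\in K\mid\|w-\bar w\|\le\rho\}$, with $L$ as in (24). Take $U$ and $\ell$ from Lemma 2, and set

$$R=3\big(1+\max_{M\in\mathcal M}D_\varphi(\bar H,M)\big),\qquad\Gamma=\max_{M\in\Omega_R}\|M\|,$$

$$\bar c=\max\{c_0,8\kappa\},\qquad\underline c=\frac1{32(L+\Gamma+1)},\qquad h=1+\frac\kappa{\underline c}.$$

None of these constants depends on $\eta$. Since $\sigma_0=O(\eta)$, we may assume that $\sigma_0\le1/16$. Then $\sigma_0=\beta^4$, and $\beta\to0$ as $\eta\to0$. Each further restriction on $\eta$ below is independent of $k$ and of the run.

We prove by induction that

$$\|w^j-\bar w\|\le\rho/2,\qquad M_j\in\Omega_R,\qquad d_j\le\kappa\sigma_j,\qquad\underline c\le c_j\le\bar c.\tag{30}$$

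This holds for $j=0$. Suppose that it holds for all $j\le k$ and that $\sigma_k>0$. For small $\eta$ we have $\Delta_j/\beta\le\bar c\beta^3\le\rho/2$, so iterations $0,\dots,k$ take place in $\mathcal S$.

*The cuts are valid.* Let $j\le k$ be a cut, and let $\hat w\in\Sigma$ be nearest to $w^j$. Then $\|\hat w-\bar w\|\le\rho$. With $u=x^j+s^j-\hat x$, (30) gives

$$\|u\|\le\Delta_j+d_j\le h\Delta_j,\qquad\|z^j-\hat w\|\le h\Delta_j/\beta.$$

We have $\|v^j_\mu\|\le\beta|v^j|_*$. By (10), $|v^j|_*>\sigma_j^{3/2}$, so $\Delta_j^2\le\bar c^{\,2}\sigma_j^2\le\bar c^{\,2}\beta^2|v^j|_*$. Inserting these bounds in (14), we obtain for small $\eta$

$$\langle v^j,z^j-\hat w\rangle\ge-\beta\,(rh+L_1h^3\bar c^{\,2})\,\Delta_j|v^j|_*\ge-\tfrac14\Delta_j|v^j|_*.$$

Adding (15) gives (16).

*The iterates and matrices stay in place.* Apply Lemma 1 in each phase, up to index $k$. The values of $\sigma_j$ in successive phases sum to at most $2\sigma_0$, so

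$$\sum_{j=0}^k\Delta_j\le C_1\beta^4,\qquad C_1=4\bar c+96\kappa^2/\underline c.\tag{31}$$

By (12) and (25),

$$\|w^{k+1}-\bar w\|\le\eta+C_1\beta^3,\qquad V_k\le L\eta+3LC_1\beta^3.\tag{32}$$

For small $\eta$, the first bound is at most $\rho/2$, and the second is smaller than both $1/\ell$ and the radius of $U$. Then $N_0,\dots,N_k\in U$. Lemma 2 shows that $M_{k+1}$ is well defined and belongs to $\Omega_R$.

*The remaining bounds.* After a full step, $d_{k+1}\le\kappa\sigma_{k+1}$ by (5). After any other step, the same inequality follows from $d_{k+1}\le d_k$. After a cut, (17) gives $c_{k+1}\le2c_k\le8\kappa$. Finally, for small $\eta$,

$$L\Delta_k/\beta+\sigma_k/\beta^2\le L\bar c\beta^3+\beta^2\le1.$$

Thus (27) gives $c_k>2\underline c$ at a null step, and so $c_{k+1}\ge\underline c$ in every case. This completes the induction.

For an infinite run, (31) and $\Delta_k\ge\underline c\,\sigma_k$ imply $\sigma_k\to0$. Lemma 2(iii) gives $\varepsilon_k\to0$. Proposition 3 now proves (i).

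Since $\sqrt{\sigma_0}=\beta^2$, the constant $a$ in Proposition 3 is independent of the run. Hence $n_0=0$ for small $\eta$, and (ii) follows from Lemma 2(iii).

For the quadratic kernel, (21) gives

$$2+E\le\exp(\ell\sup_kV_k)\,(2+\|M_0-\bar H\|^2).$$

By (32), $E\le\|M_0-\bar H\|^2+\frac12$ for all $M_0\in\mathcal M$ once $\eta$ is small enough. This proves (iii). $\square$

**Remark 1** Theorem 2 contains [6, Theorem 2] for the natural residual. Its hypotheses follow from those of [6] by Proposition 1(i). Take $\mathcal C=\mathcal X$, and let $c_0$ be the localization constant of [6]. When $(w^0,M_0)$ is close enough to $(\bar w,\bar H)$, the iterates and matrices of [6] remain as close to $(\bar w,\bar H)$ as desired; see the proof of [6, Lemma 1]. Then $B_k=M_k$, and each step of [6] solves (8) with $\lambda_k=0$. It is not a cut, because $v^k=e^k$. It is a full step by (4) and (26). These sequences are therefore runs of Algorithm 1.

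## 5 Global convergence for monotone problems

For monotone problems every cut is valid, wherever it is computed. This lets us remove the restriction on the starting point without changing the algorithm.

**Theorem 3** *Suppose that the problem is monotone, that $\Sigma\ne\emptyset$, and that $H(w)\in\mathcal O$ for all $w\in K$. Then Algorithm 1 is well defined for all $w^0\in K$, $M_0\in\mathcal O$, $c_0\ge1$, $\Lambda>0$ and $\beta\in(0,1]$. Every infinite run has the following properties.*

(i) *The sequence $\{w^k\}$ converges to some $w^*\in\Sigma$.*

(ii) *If the error bound holds at $w^*$, then all but finitely many iterations are full steps, and $w^k\to w^*$ and $d_k\to0$ Q-superlinearly. If in addition $\varphi$ is locally strongly convex, (28) holds for some $\kappa$ and $C$.*

(iii) *Let $\varphi=\frac12\|\cdot\|^2$. Fix $\hat w\in\Sigma$, and suppose that (24) and $d(w)\le\kappa\sigma(w)$ hold on*

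$$\mathcal S=\{w\in K\mid\|w-\hat w\|\le\|w^0-\hat w\|+5c_0\sigma_0/\beta\}.$$

*Then (28) holds with $C$ bounded by a fixed polynomial in $\kappa$, $L$, $\|M_0\|$, $\sigma_0$, $c_0$, $\Lambda$, $1/\Lambda$ and $1/\beta$. This polynomial does not depend on $n$ or $m$.*

*Proof* The set $\mathcal O$ is convex, so $N_k\in\mathcal O$ and the updates are well defined. By (13) and (15), inequality (16) holds at every cut for every $\hat w\in\Sigma$.

(i) Fix $\hat w\in\Sigma$. By (17), only full steps can increase $\|w^k-\hat w\|$. There is at most one of them in each phase. By (12), their lengths sum to at most

$$\frac{c_0\sigma_0}\beta\sum_{j\ge0}2^{-j/2}\le\frac{4c_0\sigma_0}\beta.$$

Hence $\{\|w^k-\hat w\|\}$ converges, and all iterations take place in the set $\mathcal S$ displayed in (iii). Let $L$ satisfy (24) on that set, and put

$$b=\sqrt{\sigma_0}+32\Big(\Lambda+\sqrt{\sigma_0}\,\big(L+Lc_0\sigma_0/\beta+\sigma_0/\beta^2\big)\Big).$$

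Since $\|B_k\|\le\Lambda/\sqrt{\sigma_k}$, the factor multiplying $c_k$ in (27) is at most $b/(32\sqrt{\sigma_k})$. Thus $c_k>2\sqrt{\sigma_k}/b$ at each null step. As $c_0\ge\sqrt{\sigma_0}/b$, induction gives

$$c_k\ge\sqrt{\sigma_k}/b\quad\text{for all }k.\tag{33}$$

Suppose that some phase were infinite. By (17) and (33), it would contain only finitely many projection steps. All its later iterations would be null steps, which contradicts (33).

So there are infinitely many phases, and $\sigma_k\to0$. The first iterates of the phases satisfy $\sigma(w^k)=\sigma_k$, and hence have an accumulation point $w^*\in\Sigma$. The sequence $\{\|w^k-w^*\|\}$ converges, so its limit is zero.

(ii) The error bound gives $d_k\le\kappa\sigma_k$ at the first index of every sufficiently late phase. Enlarge $\kappa$ to cover the finitely many earlier phases. By Lemma 1, $d_k\le\kappa\sigma_k$ for all $k$. Summing (18) over the phases and using (12) and (33), we get

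$$\sum_k\Delta_k\le S:=4\sqrt{\sigma_0}\,\big(2c_0\sqrt{\sigma_0}+48\kappa^2b\big).\tag{34}$$

Thus $N_k\to H(w^*)\in\mathcal O$, and $\sum_k\|N_k-N_{k-1}\|<\infty$ by (25).

Apply Lemma 2 with $\bar H=H(w^*)$, starting at an index beyond which $N_k\in U$. It shows that $\{M_k\}$ is bounded and $\varepsilon_k\to0$. It also shows that $\sum_k\varepsilon_k^2<\infty$ if $\varphi$ is locally strongly convex. Proposition 3 gives the conclusions.

(iii) Now (34) holds with the given $\kappa$. Let

$$\alpha_k=\Big(\|M_k-N_k\|^2+\sum_{j<k}\varepsilon_j^2\Big)^{1/2}.$$

By (20), $\|M_{k+1}-N_k\|^2+\sum_{j\le k}\varepsilon_j^2\le\alpha_k^2$. The triangle inequality then gives $\alpha_{k+1}\le\alpha_k+\|N_{k+1}-N_k\|$. By (25),

$$\alpha_k\le\alpha:=\|M_0\|+L+3LS/\beta.$$

In Proposition 3 we therefore have $E\le\alpha^2$, and we may take $\Gamma=\alpha+L$.

By (33), each index with $a\sqrt{\sigma_k}>1/4$ has $\Delta_k\ge1/(64a^3b)$. Hence $n_0\le64a^3bS$. Since $\sqrt{\sigma_0}\le1+\sigma_0$, the numbers $b$, $S$, $\alpha$, $\bar c$, $a$ and $n_0$ are bounded by fixed polynomials in the listed quantities. The same is then true of $C$. $\square$

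The assumption $H(K)\subset\mathcal O$ is automatic for the Broyden update. For convex programs it is also automatic for the PSB update and for the shifted BFGS update of Example 1 with any $\tau>0$.

## 6 Examples

*Example 2* For $\theta\ge0$, consider

$$\min\ \exp(x_1)-x_1+x_2-\tfrac\theta2x_2^2\qquad\text{s.t.}\qquad-x_2\le0,\quad x_2^2\le0,\quad x_3^2-1\le0.$$

Here

$$\Psi(w)=\big(\exp(x_1)-1,\ \ 1-\mu_1+(2\mu_2-\theta)x_2,\ \ 2\mu_3x_3\big),$$

$$\Sigma=\{(0,0,t)\mid|t|\le1\}\times\{(1,\mu_2,0)\mid\mu_2\ge0\}.$$

The primal solutions form a segment, the multiplier set is unbounded, and the Mangasarian–Fromovitz constraint qualification fails. On $\Sigma$ we have $H=\operatorname{diag}(1,2\mu_2-\theta,0)$. At least one of the directions $(0,0,\pm1)$ is always critical, so SOC (6) fails at every solution.

Condition (7) holds with $r=\theta$, because $\chi(\hat x,u)\ge|u_2|$. To verify (5), note that near any solution $\min\{x_2,\mu_1\}=x_2$. Hence $x_1$, $x_2$ and $\mu_1-1$ are $O(\sigma(w))$. We also have $\max\{0,x_3^2-1\}\le\sigma(w)$. Finally $\mu_3=O(\sigma(w))$, by the complementarity residual if $|\bar x_3|<1$ and by the last component of $\Psi$ if $|\bar x_3|=1$.

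For the Broyden and PSB updates, Theorem 2 therefore applies at every solution, including those where $H$ is indefinite. For $\theta=0$, Theorem 3 gives finite termination or Q-superlinear convergence from every starting point in $K$ and every initial matrix in $\mathcal X$.

*Example 3* The subproblem of [6] has to be modified once SOC is dropped. Let $m=0$ and $F(x)=(x_1,0)$. This problem is monotone and satisfies (5). For $t\ne0$ and $x_1\ne0$, the equation

$$F(x)+\begin{bmatrix}1&t\\t&t^2\end{bmatrix}s=0$$

has no solution. The matrix is positive semidefinite, and it tends to $F'$ as $t\to0$.

*Example 4* Neither (5) nor (7) can be omitted from Theorem 2. Take $n=1$, $m=0$, the quadratic kernel, $\mathcal C=\mathbb R$ and a small $x^0>0$.

For $F(x)=-x$ and $M_0=-1$, condition (5) holds at the origin and (7) fails. The point $z^k=x^k+\Delta_k$ solves (8) and produces a projection step away from the origin. With this choice at every iteration, $x^k\to\infty$.

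For $F(x)=x^3$ and $M_0=1$, condition (7) holds at the origin and (5) fails. Here $M_{k+1}=(x^k)^2+x^kz^k+(z^k)^2$. Induction gives $0<z^k\le x^{k+1}\le x^k$ and $B_{k+1}>(x^k)^2$. The ratios $t_k=x^{k+1}/x^k$ then satisfy $t_{k+1}\ge1-t_k^2$, so they cannot tend to zero.

## 7 Final remarks

Under (5) and (7), Bregman secant updates give superlinear convergence of sSQP without an isolated primal solution and without an accurate initial matrix. For monotone problems with a KKT point, the same method converges globally. Under the hypotheses of Theorem 2 or Theorem 3(ii), only finitely many iterations are null or projection steps. Each later iteration needs one new evaluation of $F$, $g$ and $g'$.

Some limitations remain. When the bound on the step is active, (8) involves a scalar multiplier in addition to the usual sSQP system. For nonmonotone problems the subproblem need not be monotone, and the neighborhood in Theorem 2 depends on the set of initial matrices. We have kept the condition $H(\bar w)\in\mathcal O$ of [6], so at singular or indefinite Hessians the BFGS update must be shifted as in Example 1.

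Our Q-rates concern the primal-dual sequence. The primal sequence alone can fail to converge Q-superlinearly even for sSQP with exact derivatives [23]. The constants in (28) have not been optimized, and the practical performance of the method remains to be tested.
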